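# ALL ADMISSIBLE LINEAR ESTIMATES OF THE MEAN OF A FAITHFUL QUANTUM GAUSSIAN STATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X=(X_1,\dots,X_r)'$ be a vector of observables with $X_jX_k-X_kX_j=2iS_{jk}$, in a Gaussian state with mean $T\theta$ and covariance matrix $V$. The matrices $S,T,V$ are known, and $\theta\in\mathbb R^p$ is to be estimated with loss $|x-\theta|^2$. For $S=0$ this is the normal linear model. For $S\ne0$ it is the quantum Gaussian shift model, which describes an optical signal in noise and is the large sample limit of smooth quantum statistical models [9], [14]. The components of $X$ then cannot be observed together, so an estimate includes the choice of a measurement. A linear estimate reports $GX$ plus independent Gaussian noise, whose covariance matrix $N$ must be large enough to make the components commute.

We determine which linear estimates are admissible among all measurements when the state is faithful, that is, when $V+iS$ is nonsingular. This covers every Gaussian state of positive temperature. The estimate is admissible if and only if

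$$N=K'GSG',\qquad GV+K'GS=BT'$$

for some antisymmetric contraction $K$ and some symmetric $B\ge0$, and the characteristic roots of $GT$ lie in $[0,1]$, with no more than two equal to one. For $S=0$ and $V=T=I$ this is the theorem of Cohen [3]. For states that are not faithful the conditions are still necessary, and they are sufficient unless both $0$ and $1$ are roots of $GT$.

Two classical conclusions are reversed. The first concerns symmetry. For two or more modes with isotropic noise, almost every symmetric $G$ is inadmissible, while almost every sufficiently diffuse normal prior gives an admissible $G$ that is not symmetric. The second concerns Stein's phenomenon. Classically, a linear estimate that no linear estimate improves can be inadmissible only if it has at least three unit roots. In a model of pure states we exhibit such an estimate with a single unit root, and we improve it by an explicit non-Gaussian measurement. We do not classify the remaining case, in which the state is not faithful and both $0$ and $1$ are roots.

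Best unbiased estimation in this model, and Bayes estimation with normal priors, go back to Yuen and Lax [15] and Holevo [6], [7]. James–Stein improvements in quantum problems are given by Fujiwara and Yamagata [4] and by Salmon, Strelchuk and Arvidsson-Shukur [13], who also study admissibility of measurements in [12]. Cohen's theorem was extended to Hilbert space by Mandelbaum [10], and admissibility within the linear class was developed by Rao [11]. We know of no earlier classification for noncommuting observations. Our necessity proof is a convex version of Cohen's polar decomposition argument. The sufficiency proof rests on a risk identity, obtained by keeping the remainder in Holevo's lower bound. We use it as Hodges and Lehmann [5] and James and Stein [8] use the information inequality, with a recurrence argument of the kind found in Brown [2].

Section 2 contains the theorems and their proofs. Section 3 gives further consequences, including a construction of improved estimates.

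**2. Main results.** We first fix the model; see [7] for the standard facts used here. The real matrices $V$ and $S$ are $r\times r$, with $V$ positive definite, $S$ antisymmetric and $V+iS\ge0$. The real matrix $T$ is $r\times p$ of rank $p$. The self-adjoint operators $X_j$ act on a Hilbert space with a unit vector $\psi$, and

$$e^{i\xi'X}e^{i\eta'X}=e^{-i\xi'S\eta}e^{i(\xi+\eta)'X},\qquad \langle\psi,e^{i\xi'X}\psi\rangle=e^{-\xi'V\xi/2}.$$

Inner products are linear in the second argument. The operators $e^{i\xi'X}$ generate a von Neumann algebra $\mathcal A$, for which $\psi$ is cyclic. The Gaussian state with mean $T\theta$ is given by the unit vector

$$\psi_\theta=\exp(a'X-a'Va)\,\psi,\qquad a=\tfrac12V^{-1}T\theta. \tag{2.1}$$

A linear change of variables splits the model into independent normal variables, thermal modes and modes in pure coherent states. There are none of the last kind exactly when $V+iS$ is nonsingular. In that case the states are faithful, and so $\mathcal A'\psi_\theta$ is dense for each $\theta$, where $\mathcal A'$ is the commutant of $\mathcal A$.

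An *estimate* is a positive operator valued measure $M$ on $\mathbb R^p$ with values in $\mathcal A$ and total mass $I$. Its outcome $x$ has distribution $\langle\psi_\theta,M(dx)\psi_\theta\rangle$, and its risk is $\rho(\theta;M)=E_\theta|x-\theta|^2$. For $S=0$ these are the randomized estimates.

Let $G$ be a real $p\times r$ matrix, put $\Omega=GSG'$, and let $N$ be real and symmetric with $N+i\Omega\ge0$. The *linear estimate* $(G,N)$ is defined by

$$\int e^{i\xi'x}M(dx)=\exp(i\xi'GX-\xi'N\xi/2).$$

Throughout we write $A=GT$ and $C=GVG'+N$. The outcome is normal with mean $A\theta$ and covariance matrix $C$, so

$$\rho(\theta;G,N)=|(I-A)\theta|^2+\operatorname{tr}C. \tag{2.2}$$

A *contraction* is a matrix of operator norm at most one, and $|\Omega|=(\Omega'\Omega)^{1/2}$.

**Theorem 2.1.** *Let $V+iS$ be nonsingular. Then $(G,N)$ is admissible if and only if the following two conditions hold.*

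(i) *There are a real antisymmetric contraction $K$ and a real symmetric $B\ge0$ such that $N=K'GSG'$ and $GV+K'GS=BT'$.*

(ii) *The characteristic roots of $A$ lie in $[0,1]$, and at most two of them equal one.*

**Proof.** We prove necessity first and then sufficiency. Nonsingularity of $V+iS$ is used only in the last step. In particular, Lemmas 2.1 to 2.4 do not require it.

**Lemma 2.1.** *If $N+i\Omega\ge0$ and $K$ is an antisymmetric contraction, then $\operatorname{tr}N\ge\operatorname{tr}K'\Omega$. Equality implies $N=K'\Omega=|\Omega|$. For every antisymmetric $\Omega$, some pair $N,K$ gives equality.*

**Proof.** The matrices $I+iK$ and $N-i\Omega$ are nonnegative definite, and their product has trace $\operatorname{tr}N-\operatorname{tr}K'\Omega$. This trace is therefore nonnegative, and if it vanishes so does the product. In that case $N=K'\Omega$ and $\Omega=KN$, whence $N^2=\Omega'\Omega$. For the last assertion take $N=|\Omega|$ and let $K$ be the partial isometry in the polar decomposition of $\Omega$. ∎

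For an antisymmetric contraction $K$ put

$$f_K(G)=\operatorname{tr}[(I+iK)G(V+iS)G']=\operatorname{tr}GVG'+\operatorname{tr}K'GSG'.$$

This is a nonnegative quadratic form in $G$, with gradient $2(GV+K'GS)$. By Lemma 2.1, the least value of $\operatorname{tr}C$ for given $G$ is Holevo's function

$$f(G)=\operatorname{tr}GVG'+\operatorname{tr}|GSG'|=\max_K f_K(G).$$

Thus $f$ is convex. By the rule for differentiating a maximum, its subgradients at $G$ are the matrices $2(GV+K'GS)$ with $K'\Omega=|\Omega|$.

We record some consequences of (i). Lemma 2.1 gives $N=|\Omega|$, so $C$ and $G$ have the same range. Multiplying the second equation of (i) by $G'$ gives

$$BA'=C=AB. \tag{2.3}$$

Let $U$ be the range of $B$. By (2.3) it contains the ranges of $C$, $G$ and $A$. On $U$ we have $A=CB^{-1}$, which is similar to $B^{-1/2}CB^{-1/2}$, the inverses being taken on $U$. Hence the roots of $A$ are nonnegative and its nonzero roots are semisimple. Moreover, the roots are all at most one if and only if $C\le B$.

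Now let $\mathcal C(G)$ be the closed convex set of matrices $G_1$ such that $|(I-G_1T)\theta|\le|(I-A)\theta|$ for all $\theta$. Equivalently, $I-G_1T=O(I-A)$ for some contraction $O$.

**Lemma 2.2.** *Let $N=|\Omega|$. Then $G$ minimizes $f$ on $\mathcal C(G)$ if and only if* (i) *holds and the roots of $A$ lie in $[0,1]$.*

**Proof.** The matrix $G$ is a minimizer if and only if, for some $K$ with $K'\Omega=N$,

$$\operatorname{tr}[(G_1-G)(GV+K'GS)']\ge0\quad\text{for all }G_1\in\mathcal C(G).$$

We may add to $G_1$ any matrix $\Delta$ with $\Delta T=0$. Also, every contraction $O$ occurs, because $T$ has rank $p$. The condition therefore says that $GV+K'GS=BT'$ for some $p\times p$ matrix $B$, and that

$$\operatorname{tr}[(I-O)(I-A)B']\ge0\quad\text{for all contractions }O.$$

By the polar decomposition, the latter holds exactly when $(I-A)B'$ is symmetric and nonnegative definite. As in (2.3) we have $BA'=C$, so $(I-A)B'=B'-C$. The requirement is thus that $B$ be symmetric with $B\ge C$, and the lemma follows. ∎

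Suppose $(G,N)$ is admissible. By (2.2) and Lemma 2.1, $N=|\Omega|$ and $G$ minimizes $f$ on $\mathcal C(G)$. In view of Lemma 2.2 it remains to exclude $k\ge3$ unit roots. In that case there is a $p\times k$ matrix $Q$ with orthonormal columns and $Q'A=Q'$. The vector $z=Q'x$ is normal with mean $Q'\theta$ and nonsingular covariance matrix $C_0=Q'CQ$. Replace $z$ by

$$z-(k-2)\,C_0^{-1}z/|C_0^{-1}z|^2,$$

and leave the orthogonal part of $x$ unchanged (compare [1], [8]). Integration by parts shows that the risk falls by $(k-2)^2E_\theta|C_0^{-1}z|^{-2}$. This proves necessity.

We turn to sufficiency. Fix $K$ and $B$ as in (i). For $p$-tuples $v,w$ of vectors in a Hilbert space define

$$\langle v,w\rangle_K=\sum_{j,k}(I-iK)_{jk}\langle v_j,w_k\rangle=\operatorname{tr}\big[(I+iK)\,(\langle v_j,w_k\rangle)_{j,k}\big].$$

This form is nonnegative. The seminorm $\|v\|_K$ does not increase when one operator of norm at most one is applied to every component. If all the products $\langle v_j,v_k\rangle$ are real, then $\|v\|_K^2=\sum\|v_j\|^2$.

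Let $M$ be an estimate with locally bounded risk. By Naimark's theorem, $M(\cdot)=W^*\Pi(\cdot)W$ with $W$ an isometry and $\Pi$ a projection valued measure. The operators $\hat x_j=\int x_j\,\Pi(dx)$ commute, and $W\psi_\theta$ lies in their domains. Define the $p$-tuples

$$e(\theta)=\hat xW\psi_\theta-WGX\psi_\theta,\qquad h(\theta)=W^*e(\theta),$$

and put

$$c(\theta)=\|e(\theta)\|_K^2,\qquad u(\theta)=E_\theta x-A\theta.$$

Since $u_k(\theta)=\langle\psi_\theta,h_k(\theta)\rangle$ is real,

$$c(\theta)\ge\|h(\theta)\|_K^2\ge|u(\theta)|^2. \tag{2.4}$$

**Lemma 2.3.** *If* (i) *holds and $M$ has locally bounded risk, then $u$ is continuously differentiable and*

$$\rho(\theta;M)-\rho(\theta;G,N)=c(\theta)+2\sum_{k,l}B_{kl}\frac{\partial u_k}{\partial\theta_l}-2u'(I-A)\theta. \tag{2.5}$$

**Proof.** Write $\tilde X=X-T\theta$. We claim that for each self-adjoint $H\in\mathcal A$ the column $(\langle\tilde X_j\psi_\theta,H\psi_\theta\rangle)_j$ belongs to the real linear space $(V+iS)\mathbb R^r$. The commutation relations give

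$$\langle\tilde X_j\psi_\theta,e^{i\xi'X}\psi_\theta\rangle=i\,((V+iS)\xi)_j\,\langle\psi_\theta,e^{i\xi'X}\psi_\theta\rangle.$$

This proves the claim for $H=\lambda e^{i\xi'X}+\bar\lambda e^{-i\xi'X}$. Sums of such operators are strongly dense in the self-adjoint part of $\mathcal A$, so the claim holds in general. It also holds for $H=X_k$, where the column is the $k$th column of $V+iS$.

The operators $H_{k,n}=\int_{|x|\le n}x_k\,M(dx)$ belong to $\mathcal A$, and $H_{k,n}\psi_\theta\to W^*\hat x_kW\psi_\theta$. Consequently

$$(\langle\tilde X_j\psi_\theta,h_k(\theta)\rangle)_{j,k}=(V+iS)Z' \tag{2.6}$$

for a real $p\times r$ matrix $Z=Z(\theta)$.

By (2.1), $\partial\psi_\theta/\partial\theta_l$ equals $\frac12(T'V^{-1}\tilde X)_l\psi_\theta$ plus an imaginary multiple of $\psi_\theta$. Hence

$$\frac{\partial}{\partial\theta_l}\langle\psi_\theta,H_{k,n}\psi_\theta\rangle=\operatorname{Re}\langle(T'V^{-1}\tilde X)_l\psi_\theta,H_{k,n}\psi_\theta\rangle.$$

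For any continuous vector function $\varphi_\theta$, the truncation error in $\langle\varphi_\theta,H_{k,n}\psi_\theta\rangle$ is at most

$$\|\Pi(|x|>n)W\varphi_\theta\|\;\|\hat x_kW\psi_\theta\|.$$

This tends to zero locally uniformly, by Dini's theorem and the bound on the risk. We may therefore pass to the limit in the derivative. With (2.6), this shows that $u$ is continuously differentiable with Jacobian matrix $ZT$.

Because the $\hat x_j$ commute, the vectors $(\hat x_j-\theta_j)W\psi_\theta$ have real inner products. Thus

$$\rho(\theta;M)=\|(\hat x-\theta)W\psi_\theta\|_K^2=\|v\|_K^2+c(\theta)+2\operatorname{Re}\langle v,h(\theta)\rangle_K,$$

where $v=G\tilde X\psi_\theta-(I-A)\theta\,\psi_\theta$. The first term is $f_K(G)+|(I-A)\theta|^2=\rho(\theta;G,N)$. By (2.6) and (i),

$$\begin{aligned}\operatorname{Re}\langle v,h(\theta)\rangle_K&=\operatorname{Re}\operatorname{tr}[(I+iK)G(V+iS)Z']-u'(I-A)\theta\\&=\operatorname{tr}[B(ZT)']-u'(I-A)\theta.\end{aligned}$$

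This gives (2.5). ∎

**Lemma 2.4.** *If* (i) *and* (ii) *hold and $\rho(\theta;M)\le\rho(\theta;G,N)$ for all $\theta$, then $c=0$ almost everywhere on $U$.*

Here Lebesgue measure on $U=\{0\}$ means the unit mass.

**Proof.** On $U$ put

$$R=B^{-1}(I-A)=B^{-1}(B-C)B^{-1},\qquad w(\tau)=e^{-\tau'R\tau/2}.$$

The matrix $R$ is nonnegative definite, and its null space has dimension at most two. The integral of $w$ over $|\tau|\le t$ is therefore $O(t^2)$ as $t\to\infty$. The functions $\chi_n(\tau)=(1-\log^+|\tau|/\log n)^+$ increase to one, and summing over dyadic shells gives

$$\int_U w|\nabla\chi_n|^2=O(1/\log n).$$

Let $P$ be the orthogonal projection on $U$. At points of $U$, the last two terms of (2.5) sum to $2w^{-1}\operatorname{div}_U(wBu)$. For any continuously differentiable $u$,

$$\begin{aligned}2\int_U\chi_n^2\operatorname{div}_U(wBu)&=-4\int_Uw\chi_n(\nabla\chi_n)'Bu\\&\ge-\frac12\int_Uw\chi_n^2|Pu|^2-8\|B\|^2\int_Uw|\nabla\chi_n|^2.\end{aligned} \tag{2.7}$$

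Multiply (2.5) by $w\chi_n^2$ and integrate over $U$. By (2.4) and (2.7), $\int_Uw\chi_n^2c=O(1/\log n)$. Letting $n\to\infty$ proves the lemma. ∎

We now finish the proof of the theorem. Let $M$ be at least as good as $(G,N)$. By Lemma 2.4 there is a point $\theta_0$ with $c(\theta_0)=0$, and then $(I-iK)h(\theta_0)=0$. For any $\theta$ and any $D\in\mathcal A'$,

$$\langle\psi_\theta,Dh_k(\theta_0)\rangle=\langle h_k(\theta),D\psi_{\theta_0}\rangle,$$

because $D$ commutes with the self-adjoint operators $X_j$ and $H_{k,n}$. Hence, for each $j$,

$$\sum_k(I-iK)_{jk}\langle h_k(\theta),D\psi_{\theta_0}\rangle=0.$$

Since $V+iS$ is nonsingular, the vectors $D\psi_{\theta_0}$ are dense, and we may replace $D\psi_{\theta_0}$ by $\psi_\theta$. This gives $(I-iK)u(\theta)=0$, whose real part is $u(\theta)=0$. So $u$ vanishes identically, and (2.5) shows that the risk of $M$ is nowhere smaller than that of $(G,N)$. Theorem 2.1 is proved. ∎

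We next allow modes in pure states.

**Theorem 2.2.** *Let $V+iS$ be possibly singular. Conditions* (i) *and* (ii) *are necessary for admissibility of $(G,N)$. They are sufficient if $0$ and $1$ are not both roots of $A$.*

**Proof.** Necessity was proved above without faithfulness. Suppose (i) and (ii) hold and $M$ is at least as good as $(G,N)$. By (2.5) it is enough to show that $u=0$. If $A$ is nonsingular then $U=\mathbb R^p$, and this follows from Lemma 2.4 and (2.4).

Suppose instead that $1$ is not a root. Then $w$ is a multiple of a normal density on $U$. Since $PG=G$ and $PB=B$, condition (i) is preserved when $K$ is replaced by $PKP$, and we make this replacement. With $x_\perp=(I-P)x$ we then have

$$c(\theta)\ge|Pu(\theta)|^2+E_\theta|x_\perp|^2.$$

For $\nu\in U^\perp$ let $\theta_\nu=(I-A)^{-1}\nu$. Since $\theta_\nu-\nu=A\theta_\nu\in U$, the sets $\theta_\nu+U$ cover $\mathbb R^p$. At $\theta=\theta_\nu+\tau$ we have $(I-A)\theta=\nu+(I-A)\tau$, so (2.5) gives

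$$|Pu|^2+2w(\tau)^{-1}\operatorname{div}_U(wBu)+E_\theta(|x_\perp|^2-2\nu'x_\perp)\le0.$$

The last term grows at most quadratically in $\tau$. Using (2.7) and letting $n\to\infty$, we obtain

$$\int_U\Big[\tfrac12|Pu(\theta_\nu+\tau)|^2+E_{\theta_\nu+\tau}(|x_\perp|^2-2\nu'x_\perp)\Big]w(\tau)\,d\tau\le0. \tag{2.8}$$

Fix $\nu$, put $a=\frac12V^{-1}T\theta_\nu$, and define

$$\Phi_t(\tau)=W\exp\{ta'(X-T\tau)-t^2a'Va\}\,\psi_\tau.$$

For real $t$ this is $W\psi_{t\theta_\nu+\tau}$ times a scalar of modulus one. In the state $\psi_\tau$, the observable $a'(X-T\tau)$ has a normal distribution that does not depend on $\tau$. Hence $t\mapsto\Phi_t$ is an entire function with values in the vector valued space $L^2(w\,d\tau)$.

Let $\Pi_0=\Pi(x_\perp\ne0)$. Inequality (2.8) for $t\nu$ and the Schwarz inequality give, in the norm of that space,

$$\big\||\hat x_\perp|\Phi_t\big\|\le2|t|\,|\nu|\,\|\Pi_0\Phi_t\|.$$

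Suppose $\Pi_0\Phi_t$ is not identically zero, and let $t^k\Phi$ be its first nonzero Taylor term. Divide the last inequality by $|t|^k$ and let $t\to0$. We find $\min(|\hat x_\perp|,1)\Phi=0$, so $\Phi=\Pi_0\Phi=0$, a contradiction.

Thus $\Pi_0\Phi_1=0$. In other words, for almost every $\tau$ we have $x_\perp=0$ almost surely under $\theta_\nu+\tau$. This gives $(I-P)u=0$ on $\theta_\nu+U$, and then (2.8) gives $Pu=0$ there as well. ∎

When the whole mean vector is unknown and $G$ is nonsingular, $K$ and $B$ can be eliminated. Let $J_m$ be the block diagonal matrix with $m$ blocks $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Corollary 2.1.** (a) *Let $T=I$ and let $G$ be nonsingular. Then $(G,N)$ is admissible if and only if $N=|GSG'|$, the matrix $G(GVG'+N)$ is symmetric, and* (ii) *holds.*

(b) *Let $T=I$, $S=J_m$ and $V=vI$ with $v\ge1$. For a nonsingular symmetric $G$, the estimate $(G,|GJ_mG|)$ is admissible if and only if* (ii) *holds and $G$ commutes with $J_m'GJ_m$. For $m\ge2$ this excludes almost every symmetric matrix.*

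(c) *In the model of* (b) *with $m\ge2$, let $G_\Sigma$ be the matrix of the best linear estimate for the normal prior with mean zero and covariance matrix $\Sigma$. If $\Sigma>2m(v+1)I$, this estimate is admissible. For almost every such $\Sigma$, the matrix $G_\Sigma$ is not symmetric.*

**Proof.** (a) If (i) holds, then $GC=GBG'$ is symmetric by (2.3). Conversely, choose $K$ with $K'\Omega=|\Omega|$ and put $B=GV+K'GS=C(G')^{-1}$. Symmetry of $GC$ gives $B=G^{-1}C=B'$. The matrix $C^{-1/2}BC^{-1/2}$ is similar to $G^{-1}$, so $B>0$ by (ii). Now apply Theorem 2.2.

(b) Under (ii), $G$ is positive definite. The condition in (a) says that $G$ commutes with $|GJ_mG|$, or equivalently with its square $GJ_m'G^2J_mG$. This holds if and only if $G$ commutes with $J_m'G^2J_m$, or equivalently with its square root $J_m'GJ_m$.

The commutation condition is a polynomial equation in $G$. For $m\ge2$ it is not an identity on symmetric matrices: it fails for $yy'+zz'$ with $y=(1,0,0,0,\dots)'$ and $z=(0,1,1,0,\dots)'$. Its solutions therefore form a null set.

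(c) The matrix $G=G_\Sigma$ is the unique minimizer of the strictly convex function $f(G)+\operatorname{tr}(I-G)\Sigma(I-G)'$. It therefore minimizes $f$ on $\mathcal C(G)$, and Lemma 2.2 applies. Comparison with the identity matrix gives

$$\operatorname{tr}(I-G)\Sigma(I-G)'\le f(I)=2m(v+1).$$

Hence $\|I-G\|<1$ and $G$ is nonsingular. The subgradient equation is $GV+K'GS=(I-G)\Sigma$, so $C=(I-G)\Sigma G'$. Thus $I-G$ is nonsingular, and the estimate is admissible by Theorem 2.2.

Finally, $\Sigma=(I-G)^{-1}C(G')^{-1}$ is a smooth function of $G$ wherever $G$ and $I-G$ are nonsingular. By (b), those $\Sigma$ for which $G_\Sigma$ is symmetric lie in the smooth image of a null set of symmetric matrices. They therefore form a null set. ∎

The exception in Theorem 2.2 cannot be removed, even for estimates that no linear estimate improves.

**Theorem 2.3.** *There is a model of three modes in coherent states, with $p=5$, containing a linear estimate with the following properties. It satisfies* (i) *and* (ii), *it has exactly one unit root, it is admissible among linear estimates, and it is inadmissible.*

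**Proof.** Let $a_1,a_2,b$ be annihilation operators, and let $X$ consist of their real and imaginary parts, so that $V=I/4$ and $S=J_3/4$. Here $\mathcal A$ consists of all bounded operators. The parameter is $\theta=(\theta_1,\theta_2,s)\in\mathbb C\times\mathbb C\times\mathbb R$, and the three modes have amplitudes $\theta_1-s$, $\theta_2$ and $s$. With an auxiliary mode $a_0$ in the vacuum, consider the joint measurement of the commuting normal operators

$$\hat x_1=\operatorname{Re}a_1+\tfrac i4\operatorname{Im}a_1+\tfrac12a_0^*,\qquad \hat x_2=\tfrac12(a_2+b^*),\qquad \hat x_3=0. \tag{2.9}$$

This is a linear estimate $(G,N)$, and the roots of $A$ are $1,\frac14,\frac12,\frac12,0$. A diagonal $2\times2$ matrix $F$ satisfies $F+J'FJ=(\operatorname{tr}F)I$. It follows that (i) holds with

$$K=\operatorname{diag}(J,J,0),\qquad B=\operatorname{diag}(\tfrac5{16}I_2,\tfrac14I_2,0),\qquad N=\operatorname{diag}(\tfrac1{16}I_2,0,0).$$

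Thus $U=\{s=0\}$.

We first show that no linear estimate is better. Let $(G_1,N_1)$ be at least as good, and put $\Delta=G_1-G$. For this estimate $h(\theta)=\Delta X\psi_\theta$, so

$$\|h(\theta)\|_K^2=f_K(\Delta)+|\Delta T\theta|^2.$$

By Lemma 2.4, $f_K(\Delta)=0$ and $\Delta T$ vanishes on $U$.

Write $\Delta X=(Y_1,Y_2,Y_3)$ in the complex notation of (2.9). Then

$$f_K(\Delta)=\|Y_1^*\psi\|^2+\|Y_2^*\psi\|^2+\|Y_3\psi\|^2.$$

Hence $Y_3=0$, and $Y_1,Y_2$ are combinations of creation operators. Their means vanish when $s=0$, so $Y_j=\lambda_jb^*$. The difference of the risks is now an affine function of $\theta_2$, and for $s\ne0$ it is bounded above only if $\lambda_2=0$.

Since $f_K$ is a nonnegative form and $f_K(\Delta)=0$, we have $f_K(G_1)=f_K(G)$. Comparing risks at $\theta=0$ gives $\operatorname{tr}N_1\le\operatorname{tr}K'G_1SG_1'$, so $N_1=K'G_1SG_1'$ by Lemma 2.1. The second diagonal block of this matrix is zero. As $N_1\ge0$, its $(1,2)$ block is zero too. This says that $\lambda_1b^*$ commutes with the real and imaginary parts of $a_2+b^*$, so $\lambda_1=0$. Therefore $(G_1,N_1)=(G,N)$.

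We now construct a better estimate. The state of mode $b$ is

$$\varphi_s=\sum_n\gamma_n|n\rangle,\qquad\gamma_n=e^{-s^2/2}s^n/\sqrt{n!},$$

and $(b-s)\varphi_s=0$. Put

$$d=-s-\tfrac{3i}4\operatorname{Im}\theta_1,\qquad\zeta=s-\bar\theta_2,\qquad\sigma=\min(|s|,1).$$

Below, $k_0,k_1,\dots$ are positive absolute constants.

Suppose (2.9) is measured when the modes $(b,a_0)$ are described by a vector $\varphi$, not necessarily normalized. Applying $(\hat x_j-\theta_j)^*$, $j=1,2$, to the state vector and taking squared norms, we find that the contribution to the risk is

$$\big(\tfrac{41}{64}+s^2\big)\|\varphi\|^2+\big\|(\bar d+\tfrac12a_0)\varphi\big\|^2+\tfrac14\|(\zeta+b-s)\varphi\|^2. \tag{2.10}$$

For $\varphi=\varphi_s\otimes|0\rangle$ this is the risk of $(G,N)$, namely $\rho_0=\frac{41}{64}+s^2+|d|^2+\frac14|\zeta|^2$.

Define $M_1$ as follows. Rotate the plane spanned by $|3,0\rangle$ and $|0,1\rangle$ through a small angle $\varepsilon>0$, and then measure (2.9). After the rotation,

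$$\varphi=\varphi_s\otimes|0\rangle+\gamma_3\big[(\cos\varepsilon-1)|3,0\rangle+\sin\varepsilon\,|0,1\rangle\big].$$

Hence $a_0\varphi=\gamma_3\sin\varepsilon\,|0,0\rangle$, and

$$(b-s)\varphi=\gamma_3\big[(\cos\varepsilon-1)(\sqrt3\,|2,0\rangle-s|3,0\rangle)-s\sin\varepsilon\,|0,1\rangle\big].$$

It follows that $\langle\varphi,a_0\varphi\rangle=\gamma_0\gamma_3\sin\varepsilon$. Also, each of $\|a_0\varphi\|^2$, $\|(b-s)\varphi\|^2$ and $|\langle\varphi,(b-s)\varphi\rangle|$ is $O(\varepsilon^2\sigma^5)$, uniformly in $s$. By (2.10),

$$\rho(\theta;M_1)-\rho_0\le-6^{-1/2}s^4e^{-s^2}\sin\varepsilon+k_1\varepsilon^2\sigma^5(1+|\zeta|). \tag{2.11}$$

Define $M_2$ by first measuring the projection on the states of mode $b$ with at least three photons. Write $\varphi_s=\varphi^-+\varphi^+$, where $\varphi^-=\sum_{n\le2}\gamma_n|n\rangle$. The probability $q=\|\varphi^+\|^2$ lies between two positive constant multiples of $\sigma^6$; say $q\ge k_0\sigma^6$.

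If there are fewer than three photons, measure (2.9). Since $(b-s)\varphi^-=-s\gamma_2|2\rangle$, this case contributes

$$(1-q)\rho_0+\tfrac14\gamma_2^2(s^2-2s\operatorname{Re}\zeta).$$

Otherwise measure $\hat x_1$ as before, estimate $s$ by measuring $\operatorname{Re}b$, and estimate $\theta_2$ by measuring $a_2+a_3^*$, where $a_3$ is another vacuum mode. This case contributes

$$q\big(\rho_0-s^2-\tfrac14|\zeta|^2+\tfrac34\big)+\|(\operatorname{Re}b-s)\varphi^+\|^2.$$

The last term is $O(s^6)$ near zero. It is bounded for all $s$, as is seen from $\varphi^+=\varphi_s-\varphi^-$. Hence

$$\rho(\theta;M_2)-\rho_0\le k_2\sigma^5(1+|\zeta|)-k_0\sigma^6\big(s^2+\tfrac14|\zeta|^2\big). \tag{2.12}$$

Let $M=(1-\varepsilon^2)M_1+\varepsilon^2M_2$. Combine (2.11) and (2.12), and maximize over $|\zeta|$. For $\varepsilon\le\frac12$ the result is

$$\rho(\theta;M)-\rho_0\le-k_3\varepsilon s^4e^{-s^2}+\varepsilon^2(k_4\sigma^4-k_0\sigma^6s^2).$$

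The second term is negative for $|s|\ge s_0$, where $s_0$ does not depend on $\varepsilon$. For $|s|\le s_0$ the right side is at most $\varepsilon s^4(k_4\varepsilon-k_3e^{-s_0^2})$. So for small $\varepsilon$ the estimate $M$ is at least as good as $(G,N)$ everywhere, and strictly better whenever $s\ne0$. ∎

**3. Concluding remarks and generalizations.** The following are consequences of Section 2.

1. Any positive definite quadratic loss reduces to ours by a linear change of $\theta$, which alters only $T$. Several copies of the state are covered by stacking their observables in $X$. The competing estimates then include all joint measurements of the copies.

2. Let $V+iS$ be nonsingular, say $V+iS\ge\gamma I$ with $\gamma>0$. Then $f(G)-\gamma\operatorname{tr}GG'$ is convex, so $f$ has a unique minimizer $G^\circ$ on $\mathcal C(G)$. By Lemma 2.2, an estimate is admissible among linear estimates exactly when (i) holds and the roots of $A$ lie in $[0,1]$. Thus the phenomenon of Theorem 2.3 cannot occur for faithful states.

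3. In the setting of Remark 2, the estimate $(G^\circ,|G^\circ SG^{\circ\prime}|)$ is at least as good as $(G,N)$. Since $\mathcal C(G^\circ)\subset\mathcal C(G)$, no linear estimate improves it further. It is admissible unless it has three or more unit roots. One convex minimization therefore takes the place of the symmetrization in [3].

4. The best unbiased linear estimate, which attains Holevo's bound, minimizes $f$ subject to $GT=I$. It satisfies (i) by Lemma 2.2. By Theorem 2.2 it is admissible if and only if $p\le2$, whether or not the state is faithful.

5. If a constant vector $k$ is added to the outcome of $(G,N)$, the result is admissible exactly when $(G,N)$ is admissible and $k$ lies in the range of $I-A$. Indeed, adding $(I-A)\theta_0$ amounts to translating the parameter by $\theta_0$, while a component of $k$ orthogonal to that range only adds a positive constant to the risk.

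6. In [3] an admissible linear estimate determines its prior. This fails here. Take $T=I$, $S=J$, $V=vI$, $N=0$ and $G=\operatorname{diag}(g,0)$ with $0<g<1$. For each $t\in[0,1]$, the equation $GV+K'GS=(I-G)\Sigma$ holds with $K=tJ$ and $\Sigma=\operatorname{diag}(vg/(1-g),\,tg)$. The same admissible estimate is thus the best linear estimate for a whole interval of normal priors.

7. Consider $n$ copies of a state from a smooth $p$-parameter family of density matrices on a finite dimensional space. Suppose that at parameter zero the density matrix is nonsingular and its partial derivatives are linearly independent. The limiting Gaussian model is then faithful, since $V+iS$ is a Gram matrix of linearly independent observables. The representation theorem of [4] states that if a sequence of measurements has a limit distribution under $\theta/\sqrt n$ for every $\theta$, then these limits are the outcome distributions of one estimate in the Gaussian model. Hence, if $(G,N)$ satisfies (i) and (ii), no sequence of joint measurements has limit distributions whose mean squared error about $\theta$ is everywhere at most (2.2) and somewhere smaller.
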